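# Beating the Rate of the Hybrid Semidefinite Algorithm Is NP-Hard, Even with a Rank-One Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Laue's hybrid algorithm alternates rank-one steps with a nonlinear update and reaches error $O(1/k)$ at rank $k$. If the optimum has rank one, an ideal update would finish in one iteration. We show that, unless P = NP, no polynomial-time update improves the worst-case rate under this promise. For convex functions with normalized smoothness and a minimizer of trace at most one, the threshold for polynomial-time algorithms at every fixed rank $k$ is exactly $1/(k+1)$, with or without the promise. For normalized least squares over $N\times N$ matrices with an exact rank-one solution, and every fixed $\delta\in(0,1/2)$, it is NP-hard to get the error below $N^{-\delta}/k$ at any rank $k\le N^{1-\delta}$. A corresponding bound holds for positive semidefinite matrix completion with polynomially large entries and a nearly optimal rank-one solution.

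## 1. Introduction

Let $f$ be a convex, differentiable function of a symmetric $N\times N$ matrix. This paper concerns low-rank approximate solutions of

$$\min f(X)\quad\text{s.t.}\quad X\succeq0. \tag{1}$$

The hybrid algorithm of Laue (2012) stores its iterate as $X=VV^T$. Each iteration appends a column to $V$ by the eigenvector step of Hazan (2008), and then passes $V$ to a nonlinear solver for $f(VV^T)$. The $k$-th iterate has rank at most $k$ and error $O(1/k)$. The analysis asks only that the nonlinear update does not increase $f$.

This leaves room for a much better guarantee. If (1) has a rank-one minimizer, an update that found the global minimum over $V$ would end the run at once. We determine how much of this gain is available to an update that runs in polynomial time.

We write $\|\cdot\|$ for the Frobenius norm and $\bullet$ for its inner product. We scale the problem so that a minimizer has trace at most one and, for all symmetric $X$ and $\Delta$,

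$$f(X+\Delta)\le f(X)+\nabla f(X)\bullet\Delta+\|\Delta\|^2+(\operatorname{Tr}\Delta)^2. \tag{2}$$

This is ordinary smoothness with respect to the matrix $\operatorname{diag}(X,1-\operatorname{Tr}X)$ used in Laue's analysis. It makes his curvature constant at most 2, so his stated bound is at most $16/(k+2)$. For every fixed $\delta\in(0,1/2)$ we prove three results.

- **Smooth convex functions.** Even when a rank-one minimizer exists, it is NP-hard to get the error below $(1-\delta)/(k+1)$ at any rank $k\le N^{1-\delta}$ (Theorem 2). Error arbitrarily close to $1/(k+1)$ is attainable in polynomial time without that promise (Theorem 3).
- **Least squares.** Even when a rank-one matrix has zero residual, it is NP-hard to get the error below $N^{-\delta}/k$ at any such rank (Theorem 4).
- **Matrix completion.** The same gap holds for positive semidefinite completion with polynomially large entries, when a rank-one matrix is optimal up to $1/N$ (Theorem 5).

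All three lower bounds come from one reduction, which builds a moment matrix indexed by the coordinates of an error-correcting code. A satisfying assignment gives a matrix of rank one. If there is no such assignment, the squared entries of any nearly feasible matrix behave like correlations between two different codewords, so their sum is small. A matrix of trace one and small norm must have high rank.

The difficulty is that the argument has to survive perturbations of norm almost $1/\sqrt k$. We therefore build the code in levels and show that the norm contracts from one level to the next, which keeps the errors from accumulating.

### 1.1. Related Work

Jaggi (2011) showed that error $\Omega(1/k)$ is unavoidable at rank $k$ for the function $\|X\|^2$ on matrices of trace one. There the minimizer has full rank and no good low-rank solution exists. Waldspurger & Waters (2020) and Zhang (2022) constructed problems with a low-rank optimum on which the factorization of Burer & Monteiro (2003) has spurious second-order critical points. These examples obstruct local search but not other algorithms.

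The closest NP-hardness result we know is due to Chawin & Haviv (2025), who strengthen Hardt et al. (2014). They consider partial matrices with a positive semidefinite completion of sufficiently large constant rank $r$. For $2^{-O(r)}\le\eta\le1/7$, it is NP-hard to fit every given entry within $\eta$ at rank $O(r/(\eta^2\log(1/\eta)))$. Their error measure is the largest entrywise deviation, and the excluded rank is at most exponential in $r$. Our promised rank is one, our excluded rank is nearly full, and our error measure is the one in which the $O(1/k)$ guarantee holds. Guruswami et al. (2026) use moment matrices to show that, over finite fields, rank one is hard to distinguish from larger rank under exact linear constraints.

Harrow & Montanaro (2013) proved constant-gap hardness of the best separable state problem under the exponential time hypothesis. This amounts to detecting a rank-one matrix in a subspace (Barak et al., 2017), and offers a route to bounds of order $1/k$ for small $k$ under that hypothesis. Theorem 2 is also related to the hardness of maximizing a norm over a polytope (Brieden, 2002).

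Our proof borrows several tools. The code starts from an expander code (Sipser & Spielman, 1996) and is amplified by expander walks and a simplified form of the construction of Ta-Shma (2017). Sum-of-squares arguments for such codes were developed for decoding by Jeronimo et al. (2020; 2023), and an operator version of the amplification by Jeronimo et al. (2022). Rounding almost commuting operators by successive measurements comes from Kempe et al. (2011).

**Organization of the Paper** Section 2 gives the reduction and states its main property. Section 3 applies it to the three problem classes. Section 4 proves the main property.

## 2. The Reduction

We reduce from positive 1-in-3-SAT, which is NP-complete (Schaefer, 1978). An instance is a set of triples $\{i_1,i_2,i_3\}\subseteq\{1,\dots,n\}$. A *solution* is a vector $x\in\{\pm1\}^n$ with

$$1+x_{i_1}+x_{i_2}+x_{i_3}=0\quad\text{for every triple}.$$

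Let $\Gamma=\mathbb F_2^n$, with unit vectors $e_i$ and characters $\chi_b(z)=(-1)^{\langle b,z\rangle}$. Fix $\varepsilon\in(0,1/16)$ and $s=\lceil4/\varepsilon\rceil$. A further constant $d$ is chosen below. By adding unused variables we may assume that $n$ is large in terms of these constants.

**Walks.** Lemma 6 supplies a list of $2^\ell=n^{O(1)}$ elements of $\Gamma$, which we write as a map $a:\mathbb F_2^\ell\to\Gamma$. Put $W=(\mathbb F_2^\ell)^s$.

For any power of two $F$, Alon et al. (1992) construct in polynomial time a list of $F^2$ elements of $W$ on which every nontrivial character of $W$ has mean at most $s\ell/F$ in absolute value. Let $Z$ be this list for $ns\ell\le F<2ns\ell$, so that these means are at most $1/n$.

A *round* starts at some $v\in W$, chooses $\omega_1,\dots,\omega_s$ from $Z$, and visits the points $v^r=v+\omega_1+\dots+\omega_r$. It ends at $v^s$. Its *label* is $\sum_{r=1}^s a(v^r_r)\in\Gamma$, where $v^r_r$ is the $r$-th component of $v^r$. The number of rounds from a given point is $R=|Z|^s$. This is a perfect square, and

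$$n^{2s}\le R\le n^{2s+1}. \tag{3}$$

A *walk* $p$ of length $|p|=j$ is a starting point followed by $j$ consecutive rounds. Let $\mathcal P_j$ be the set of these walks and $\mathcal P_{j,v}$ the subset ending at $v$. Then $|\mathcal P_{j,v}|=R^j$. We use the lengths $0\le j\le d$ and put $Q=R^d$.

**The matrix.** Lemma 7 supplies a set $B_0\subseteq\Gamma$ of polynomial size. Let $B$ consist of $B_0$ and all sums $b+c$ in which $b$ is zero or the label of a round and $c$ has Hamming weight at most two.

The rows and columns of $X$ are indexed by $(p,b)$ and $(p,b,b',\pm)$, for all walks $p$ and all $b,b'\in B$. Think of $X$ as the Gram matrix of vectors $u_\alpha$. Let $C$ be the coefficient matrix of the linear relations

$$u_{p,b,b',\pm}-\tfrac12(u_{p,b}\pm u_{p,b'})=0, \tag{4}$$

$$u_{p',0}-R^{-1/2}u_{p,b}=0, \tag{5}$$

$$u_{p,b}+u_{p,b+e_{i_1}}+u_{p,b+e_{i_2}}+u_{p,b+e_{i_3}}=0. \tag{6}$$

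Relation (5) is imposed whenever $p'$ extends $p$ by a round with label $b$. Relation (6) is imposed for every walk, every label $b$ of a round, and every triple. The entries of $CX$ are the inner products of the left-hand sides with the vectors $u_\alpha$.

Let $\Omega_0$ consist of the positions $((p,b,b',+),(q,c,c',-))$ with $|p|=|q|$ and $b+b'=c+c'$, together with their transposes. Write $\|X\|_\Omega^2$ for the sum of the squared entries in $\Omega$. Define

$$g(X)=\|CX\|^2+\|X\|_{\Omega_0}^2,\qquad f_0(X)=g(X)+\sum_p\bigl(X_{(p,0),(p,0)}-R^{-|p|}\bigr)^2.$$

**The matrix of a solution.** Suppose $x_i=(-1)^{z_i}$ is a solution. Let $b(p)$ be the sum of the labels of the rounds of $p$. Take the scalars

$$u_{p,b}=R^{-|p|/2}\chi_{b(p)+b}(z),$$

and define the remaining $u_\alpha$ by (4). Then (5) and (6) hold. At a position in $\Omega_0$, the factor marked $+$ vanishes if $\chi_{b+b'}(z)=-1$, and the factor marked $-$ vanishes otherwise. Hence the rank-one matrix $X^\circ=uu^T$ satisfies

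$$f_0(X^\circ)=0,\qquad \operatorname{Tr}X^\circ\le t:=(d+1)|W|(|B|+2|B|^2).$$

**Sizes.** We write $\Lambda$ for any bound of the form $n^c$, where $c$ depends on $s$ but not on $d$. Its value may change from line to line. The numbers $R$, $|W|$, $|B|$ and $t$ are at most $\Lambda$. So is the operator norm $\|C\|_{\rm op}$, because the entries of $C$ lie in $[-1,1]$, with at most four nonzeros per row and $\Lambda$ per column.

Only finitely many such exponents $c$ occur in the paper. We choose $d$ so large that every $\Lambda$ is at most $Q^\varepsilon$. The order of $X$ is then between $Q$ and $tQ\le Q^{1+\varepsilon}$, and the construction takes polynomial time.

Let $X_{j,v}$ be the principal submatrix of $X$ on the indices $(p,0)$ with $p\in\mathcal P_{j,v}$, and put

$$\mu_j(X)=\Bigl(\sum_{v\in W}\|X_{j,v}\|^2\Bigr)^{1/2}.$$

Each $X^\circ_{j,v}$ has rank one and trace one, so $\mu_j(X^\circ)$ does not depend on $j$. Without a solution, these norms must decay.

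**Theorem 1.** *If the instance has no solution, then every $X\succeq0$ satisfies*

$$\mu_j(X)\le Q^\varepsilon\Bigl(R^{-j/2}\mu_0(X)+\sqrt{g(X)}\Bigr)\qquad(0\le j\le d).$$

The proof is in Section 4.

## 3. Applications

Throughout this section $\delta\in(0,1/2)$ is fixed, $\varepsilon=\delta/8$, and $k\ge1$. A *reduction* is a deterministic polynomial-time map from instances of positive 1-in-3-SAT, and $N$ is the order of the matrices in its output.

For comparison, we first recall why the hybrid algorithm has error $O(1/k)$ under (2); see also Duchi et al. (2020). Suppose the eigenvectors are exact and each nonlinear update ends at a stationary point, so that $\nabla f(X)\bullet X=0$ at each iterate. Let $h$ be the excess of $f(X)$ over the value at any fixed $X'\succeq0$ of trace at most one. If $h>0$, convexity gives $\lambda_{\max}(-\nabla f(X))\ge h$. By (2), the next step lowers $f$ by at least $h^2/8$. Induction gives $h\le8/(k+3)$ after $k$ iterations.

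The lower bounds below apply to every polynomial-time algorithm. In particular, they apply to the $k$-th iterate of the hybrid algorithm with any polynomial-time update.

### 3.1. Smooth Convex Functions

**Theorem 2.** *There is a reduction to convex functions $f\ge0$ that satisfy (2), and whose values and gradients can be computed to any precision in polynomial time, such that:*

*(a) If the instance has a solution, then $f$ vanishes at a rank-one matrix $X\succeq0$ of trace one.*

*(b) Otherwise $f(X)\ge(1-\delta)/(k+1)$ for all $k\le N^{1-\delta}$ and all $X\succeq0$ of rank at most $k$.*

*Proof.* Fix $v\in W$, take $N=Q$, and define

$$\mathcal Y=\{Y\succeq0:\operatorname{Tr}Y\le t,\ g(Y)\le1/Q\},\qquad K=\{Y_{d,v}:Y\in\mathcal Y\},$$

$$f(X)=\operatorname{dist}(X,K)^2+(1-\operatorname{Tr}X)^2.$$

The set $K$ is nonempty, compact and convex. If $Y'$ is its nearest point to $X$, the squared distance has gradient $2(X-Y')$ at $X$, and its value at $X+\Delta$ is at most $\|X+\Delta-Y'\|^2$. This gives (2).

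The set $\mathcal Y$ lies in the ball of radius $t$. It contains the ball with center $\gamma I$ and radius $\gamma$ for an explicit inverse polynomial $\gamma$. The ellipsoid method (Grötschel et al., 1988) therefore computes the distance to any precision in polynomial time. Since the squared norm is strongly convex, it also approximates $Y'$.

If there is a solution, then $f(X^\circ_{d,v})=0$, which proves (a).

Suppose there is none. Every $Y\in\mathcal Y$ has $\mu_0(Y)\le t\le Q^\varepsilon$, so by Theorem 1 every element of $K$ has norm at most $2Q^{2\varepsilon-1/2}$. If $X$ has rank at most $k$ and trace $\tau$, then

$$\|X\|^2+(1-\tau)^2\ge\frac{\tau^2}k+(1-\tau)^2\ge\frac1{k+1}.$$

For $k\le Q^{1-8\varepsilon}$, the triangle inequality now gives

$$\sqrt{f(X)}\ge\frac1{\sqrt{k+1}}-2Q^{2\varepsilon-1/2}\ge\frac{1-3Q^{-2\varepsilon}}{\sqrt{k+1}}.$$

This implies (b) for large $n$. $\square$

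A standard truncation of the spectrum shows that the constant is the right one.

**Theorem 3.** *Let $f$ be convex and satisfy (2), and let (1) attain its minimum $f^*$ at trace at most one. For any $k$ and $\eta>0$, a matrix $X\succeq0$ of rank at most $k$ with $f(X)\le f^*+\frac1{k+1}+\eta$ can be found with $\operatorname{poly}(N,1/\eta)$ gradient evaluations and eigendecompositions.*

*Proof.* Put $\theta=\min(\eta/3,1/N)$. In $O(\theta^{-2})$ steps, the algorithm of Hazan (2008) finds $X\succeq0$ with $\operatorname{Tr}X\le1$ and $f(X)\le f^*+\theta^2$. We may assume $k<N$.

Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $X$, and let $\tau=\sum_{i>k}\lambda_i$. Obtain $X+\Delta$ by adding $\tau/(k+1)$ to the first $k$ eigenvalues and setting the others to zero. Since $\lambda_k\le(1-\tau)/k$,

$$\|\Delta\|^2+(\operatorname{Tr}\Delta)^2\le\frac{\tau^2}{k+1}+\frac{\tau(1-\tau)}k=\frac1{k+1}-\frac{(1-\tau)(k-\tau)}{k(k+1)}\le\frac1{k+1}.$$

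Since $\lambda_k\ge\tau/N$, we have $X-\theta\Delta\succeq0$ and hence $f(X-\theta\Delta)\ge f^*$. By (2) this forces $\nabla f(X)\bullet\Delta\le2\theta$. A second use of (2) gives $f(X+\Delta)\le f^*+\theta^2+2\theta+1/(k+1)$. $\square$

### 3.2. Least Squares

**Theorem 4.** *There is a reduction to functions $f(X)=\|\mathcal A(X)-y\|^2$, with rational data and a linear map $\mathcal A$ satisfying $\|\mathcal A(\Delta)\|\le\|\Delta\|$, such that:*

*(a) If the instance has a solution, then $f$ vanishes at a rank-one matrix $X\succeq0$ of trace at most one.*

*(b) Otherwise $f(X)\ge N^{-\delta}/k$ for all $k\le N^{1-\delta}$ and all $X\succeq0$ of rank at most $k$.*

*Proof.* Suppose there is no solution. We first show that

$$f_0(X)\ge Q^{-5\varepsilon}/k\qquad\text{if }X\succeq0\text{ and }\operatorname{rank}X\le k\le Q^{1-5\varepsilon}. \tag{7}$$

Let $j$ be the least integer with $R^j>16Q^{4\varepsilon}k$. Then $1\le j\le d$. Assume for a contradiction that $\sqrt{f_0(X)}\le R^{-j/2}/2$.

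The diagonal terms of $f_0$ give $\mu_0(X)\le\sqrt{|W|}+1\le Q^\varepsilon$. By Cauchy–Schwarz they also give $\operatorname{Tr}X_{j,v}\ge1/2$ for every $v$. Theorem 1 then yields

$$\frac1{2\sqrt k}\le\|X_{j,v}\|\le\mu_j(X)\le2Q^{2\varepsilon}R^{-j/2},$$

contrary to the choice of $j$. Hence $f_0(X)>R^{-j}/4\ge1/(64RQ^{4\varepsilon}k)$. This proves (7), because $64R\le Q^\varepsilon$.

Choose an integer $L\le\Lambda$ with $L^2\ge1+\|C\|_{\rm op}^2$, and put $f(X)=f_0(tX)/(tL)^2$. This function has the required form, and $X^\circ/t$ proves (a). Part (b) follows from (7), since $(tL)^2\le Q^\varepsilon$ and $Q\le N\le Q^{1+\varepsilon}$. $\square$

In particular, unless P = NP, no polynomial-time algorithm guarantees error $O(k^{-1-\gamma})$ for a fixed $\gamma>0$ on problems of type (a). To see this, take $k=\lfloor\sqrt N\rfloor$ and $\delta<\gamma/2$.

### 3.3. Matrix Completion

We now take $f(X)=\|X-Y\|_\Omega^2$, with $Y$ and $\Omega$ symmetric.

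**Theorem 5.** *There is a reduction to such functions, with rational entries $|Y_{\alpha\beta}|\le N^{O(1)}$, together with a number $\theta$ such that $f\ge\theta$ on the positive semidefinite cone and:*

*(a) If the instance has a solution, then $f(X)\le\theta+1/N$ for a rank-one matrix $X\succeq0$ of trace at most one.*

*(b) Otherwise $f(X)\ge\theta+N^{-\delta}/k$ for all $k\le N^{1-\delta}$ and all $X\succeq0$ of rank at most $k$.*

*Proof.* Write $f_0(X)=\|CX\|^2+\|X-Y_0\|_{\Omega_1}^2$, where $\Omega_1$ is $\Omega_0$ together with the prescribed diagonal positions, and $Y_0$ is zero outside those diagonal positions. We will replace the first term by a few large observed entries.

Replace every index belonging to a walk of length $j$ by $R^{d-j}$ copies. The new order is $N=tQ$. Let $E$ be the isometry that sends each old unit vector to the normalized sum of its copies. The entries of $EY_0E^T$ and $EX^\circ E^T$ are at most $1/Q$ in absolute value.

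Let $\hat C$ have two kinds of rows. The first kind equates each copy with the first copy of the same index. The second kind consists of the rows of $C$, with $u_\alpha$ replaced by $R^{(d-j)/2}$ times its first copy. Then $CE^T=D\hat C$ for a matrix $D$ with $\|D\|\le N^{O(1)}$.

Let $\Omega'$ consist of all copies of positions in $\Omega_1$. Let $\Omega''$ consist of the diagonal and the nonzero positions of $\hat C^T\hat C$. The matrix $\hat C$ has at most $\Lambda Q$ rows with at most four nonzeros each, so $|\Omega''|\le\Lambda Q$.

Prescribe the entries of $-\Theta\hat C^T\hat C$ on $\Omega''$ and those of $EY_0E^T$ on $\Omega'\setminus\Omega''$, where $\Theta$ is a sufficiently large power of $N$. The resulting objective is

$$\hat f(\hat X)=\hat\theta+2\Theta\operatorname{Tr}(\hat C\hat X\hat C^T)+\|\hat X\|_{\Omega''}^2+\|\hat X-EY_0E^T\|_{\Omega'\setminus\Omega''}^2,$$

with $\hat\theta=\Theta^2\|\hat C^T\hat C\|^2$. Thus $\hat f\ge\hat\theta$ on the cone. If there is a solution, then $\hat f(EX^\circ E^T)\le\hat\theta+|\Omega''|/Q^2$.

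Suppose there is none. Let $\hat X=UU^T$ have rank at most $k\le Q^{1-7\varepsilon}$, and write $\hat f(\hat X)=\hat\theta+\xi^2$ with $\xi\ge0$. We claim that $\xi^2\ge Q^{-5\varepsilon}/(4k)$, and we may assume $\xi\le1$.

Then $\|U\|^2=\operatorname{Tr}\hat X\le\sqrt N$ and $\|\hat CU\|^2\le1/\Theta$. The matrix $X=E^T\hat XE$ therefore satisfies

$$\|CX\|\le\|D\|\,\|\hat CU\|\,\|U\|\le Q^{-1/2}.$$

Cauchy–Schwarz on each block of copies gives

$$\|X-Y_0\|_{\Omega_1}\le\|\hat X-EY_0E^T\|_{\Omega'}\le\xi+\sqrt{|\Omega''|}/Q.$$

Hence $\sqrt{f_0(X)}\le\xi+Q^{(\varepsilon-1)/2}\le\xi+Q^{-3\varepsilon}/\sqrt k$. Since $X\succeq0$ has rank at most $k$, the claim follows from (7).

Finally, choose an integer $t'$ with $t\le t'\le\Lambda$ and $t'^2\ge t|\Omega''|/Q$. The function $f(X)=\hat f(t'X)/t'^2$ is again a completion objective. With $\theta=\hat\theta/t'^2$ it satisfies (a). It satisfies (b) because $4t'^2\le Q^\varepsilon$ and $N^{1-\delta}\le Q^{1-7\varepsilon}$. $\square$

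## 4. Analysis

### 4.1. Certified Bounds for the Walks

The *support* of a scalar or matrix function on $\Gamma$ is the set of $b$ for which $\chi_b$ occurs in its Fourier expansion. We call a function *sparse* if a superset of its support can be listed in time polynomial in $n$. Its coefficients need not be computed. Sums of polynomially many sparse functions, and products of boundedly many, are sparse. Nothing in this subsection depends on $d$.

We write $F\sqsubseteq F'$ if $F'-F=U^TU$ for a sparse $U$. Such inequalities can be added, chained, conjugated by a sparse matrix, and multiplied by a scalar function that is $\sqsupseteq0$.

Call a function *local* if it depends on boundedly many given linear forms $\langle b,z\rangle$. A nonnegative local function is $\sqsupseteq0$, because its square root is supported in the span of these $b$.

For a sparse scalar function $h$ and a sparse matrix function $T$, we write

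$$\|T\|_h\le\rho\qquad\text{to mean}\qquad h^2T^TT\sqsubseteq\rho^2h^2I.$$

This holds if $T$ is constant with $\|T\|_{\rm op}\le\rho$, and it holds with $\rho=1$ if $T(z)$ is always orthogonal. If $\|S\|_h\le\alpha$ and $\|T\|_h\le\beta$ with $\alpha,\beta>0$, then $\|ST\|_h\le\alpha\beta$ and $\|S+T\|_h\le\alpha+\beta$. These two rules follow from the identities

$$\alpha^2\beta^2I-(ST)^TST=T^T(\alpha^2I-S^TS)T+\alpha^2(\beta^2I-T^TT),$$

$$\begin{aligned}(\alpha+\beta)^2I-(S+T)^T(S+T)={}&(1+\tfrac\beta\alpha)(\alpha^2I-S^TS)+(1+\tfrac\alpha\beta)(\beta^2I-T^TT)\\&+\tfrac1{\alpha\beta}(\beta S-\alpha T)^T(\beta S-\alpha T).\end{aligned}$$

We use expanders in the following form. For every $\lambda>0$ there are arbitrarily large powers of two $D$ such that, for every $m$, one can construct in polynomial time a $D$-regular multigraph on $m$ vertices whose transition matrix $P$ satisfies $\|P-J\|_{\rm op}\le\lambda$. Here $J$ is the averaging matrix. Such graphs arise from a standard bounded-degree family (see Dinur, 2007) by adding loops and taking powers.

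Let $\pi_i=(1-\chi_{e_i})/2$ be the indicator of $z_i=1$.

**Lemma 6.** *One can compute in polynomial time a list $A$ of elements of $\Gamma$, whose length is a power of two, such that $\psi=|A|^{-1}\sum_{a\in A}\chi_a$ satisfies $\|\psi\|_{\pi_i}\le1/n$ for all $i$.*

*Proof.* We first obtain a constant bound below one and then amplify it.

*A constant bound.* Put $\beta=1/32$, and let $m$ be a power of two with $n\le m<2n$. Take an expander on $m$ vertices with $\lambda=\beta/2$, transition matrix $P$, and large constant degree $D$. By the Gilbert–Varshamov bound there is a binary linear code of length $D$, codimension at most $D/4$, and distance at least $\beta D$.

The bipartite double cover of the graph has $2m$ vertices and $mD$ edges. The binary edge labelings that form a codeword at every vertex make up a linear space of dimension at least $mD/2\ge n$. Choose a linear map from $\Gamma$ into this space under which $n$ of the edges carry $z_1,\dots,z_n$. Edge $e$ then carries $\langle a_e,z\rangle$ for some $a_e\in\Gamma$.

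Let $\eta_e=(1-\chi_{a_e})/2$, and let $w$ be the mean of the $\eta_e$. Let $\zeta_u$ indicate that some edge at vertex $u$ carries a one, and let $\sigma$ be the mean of the $\zeta_u$. The local function $D^{-1}\sum_{e\ni u}\eta_e-\beta\zeta_u$ is nonnegative, so averaging gives

$$\beta\sigma\sqsubseteq w.$$

For an edge $e=uv$, the local function $\zeta_u\zeta_v-\eta_e$ is nonnegative. Write $\zeta_L,\zeta_R$ for the vectors of indicators on the two sides and $\sigma_L,\sigma_R$ for their means. Then

$$w\sqsubseteq\frac{\zeta_L^TP\zeta_R}m\sqsubseteq\sigma_L\sigma_R+\frac\beta2\cdot\frac{\zeta_L^T\zeta_L+\zeta_R^T\zeta_R}{2m}\sqsubseteq\sigma^2+\frac\beta2\sigma.$$

In the middle step the difference is a constant positive semidefinite quadratic form in $\zeta$. Together with the previous inequality, this gives $\beta\sigma/2\sqsubseteq\sigma^2$.

Let $A_0$ list all $a_e$ together with $mD$ zeros. The mean of its characters is $\psi_0=1-w$. The function $\psi_0-\psi_0^2$ is the mean of the local functions $\eta_e(1-\eta_{e'})$, so $\psi_0^2\sqsubseteq1-w$. Since $\sigma\sqsupseteq0$,

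$$\sigma^2\psi_0^2\sqsubseteq\sigma^2(1-w)\sqsubseteq\sigma^2-\beta\sigma^3\sqsubseteq(1-\beta^2/2)\sigma^2.$$

Thus $\|\psi_0\|_\sigma\le\theta_0:=(1-\beta^2/2)^{1/2}$.

*Amplification.* Take an expander on the positions of $A_0$, with transition matrix $P'$, constant degree $D'$, and $\lambda=(1-\theta_0)/3$. Put $\Phi=\operatorname{diag}(\chi_a)_{a\in A_0}$ and $S=\Phi P'\Phi P'$. From

$$P'\Phi P'=\psi_0J+J\Phi(P'-J)+(P'-J)\Phi P'$$

we get $\|S\|_\sigma\le\theta:=\theta_0+2\lambda<1$.

Choose $r=O(\log n)$ with $2m\theta^r\le1/n$. The powers $S^j$ with $j\le r$ are sparse, because the graph has only $|A_0|D'^{\,2r}=n^{O(1)}$ paths with $2r$ steps. The identity

$$\theta^{2r}I-(S^r)^TS^r=\sum_{j=0}^{r-1}\theta^{2(r-1-j)}(S^j)^T(\theta^2I-S^TS)S^j$$

gives $\|S^r\|_\sigma\le\theta^r$.

For each of these paths, let $A$ list the sum of the elements of $A_0$ at its first $2r$ vertices. The length of $A$ is a power of two. Moreover $\psi=o^TS^ro$, where $o$ is the normalized all-ones vector, so $\|\psi\|_\sigma\le\theta^r$.

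It remains to change the weight. We have $\pi_i=\eta_e$ for some edge $e$, and $(2m\sigma)^2=\sum_{u,v}\zeta_u\zeta_v$. Comparing local terms gives $\pi_i\sqsubseteq(2m\sigma)^2$ and $\sigma^2\sqsubseteq1$. Therefore

$$\pi_i\psi^2\sqsubseteq4m^2\sigma^2\psi^2\sqsubseteq4m^2\theta^{2r}\sqsubseteq n^{-2}.$$

Multiplying by $\pi_i=\pi_i^2$ completes the proof. $\square$

Let $T$ be the $W\times W$ matrix function whose entry $T_{v',v}$ is the sum of $\chi_b/R$ over all rounds from $v$ to $v'$, with $b$ the label of the round.

**Lemma 7.** *Let $\rho_0=4^sn^{1-s}$. One can compute in polynomial time a set $B_0\subseteq\Gamma$ such that for every $i$ there is a matrix function $U_i$, supported in $B_0$, with*

$$(\pi_iT)^T(\pi_iT)+U_i^TU_i=\rho_0^2\pi_i^2I. \tag{8}$$

*Proof.* We must show $\|T\|_{\pi_i}\le\rho_0$. Let $P$ be the transition matrix on $W$ that adds a random element of $Z$, and let $\Phi_r=\operatorname{diag}(\chi_{a(v_r)})_{v\in W}$. Then $T=\Phi_sP\cdots\Phi_1P$.

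For $S\subseteq\{1,\dots,s\}$, let $J_S$ project onto the characters of $W$ that are nontrivial exactly in the components in $S$. These projections sum to $I$ and commute with $P$. We have

$$PJ_\emptyset=J_\emptyset,\qquad\|PJ_S\|_{\rm op}\le1/n\ \ (S\ne\emptyset),\qquad J_\emptyset\Phi_rJ_\emptyset=\psi J_\emptyset.$$

Since $\Phi_r$ acts only on component $r$, we also have $J_{S'}\Phi_rJ_S=0$ unless $S$ and $S'$ agree outside $r$.

Consequently $T$ is a sum of $4^s$ products, one for each sequence $S_0,\dots,S_s$ in which $S_r$ and $S_{r-1}$ agree outside $r$. The $r$-th factor is $T_r=J_{S_r}\Phi_rPJ_{S_{r-1}}$. There are three cases.

- If $S_{r-1}\ne\emptyset$, then $\|T_r\|_{\pi_i}\le1/n$ by the choice of $Z$.
- If $S_{r-1}=S_r=\emptyset$, then $\|T_r\|_{\pi_i}\le1/n$ by Lemma 6.
- If $S_{r-1}=\emptyset\ne S_r$, then $\|T_r\|_{\pi_i}\le1$.

In the third case $r$ belongs to all later sets, so this case occurs at most once. Each product thus obeys the bound $n^{1-s}$. As $s$ is constant, the rules for sums and products are used only boundedly often. $\square$

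### 4.2. Repair and Rounding

Call a matrix with square blocks $G_{b,c}$, indexed by $b,c\in B$, *invariant* if $G_{b,c}$ depends only on $b+c$.

**Lemma 8.** *Let $G\succeq0$ satisfy $\|G_{b,c}-G_{b',c'}\|\le\tau$ whenever $b+c=b'+c'$. Then there is an invariant $G'\succeq0$ with $\|G'-G\|\le2|B|^3\tau$.*

*Proof.* Replace each block by the mean of all blocks with the same index sum. The result $\bar G$ is symmetric and invariant, and $\|\bar G-G\|\le|B|\tau$.

Let $E$ be the matrix absolute value of $\bar G-G$, and put $D=|B|\sum_bE_{b,b}$. A positive semidefinite matrix with $|B|$ block rows is at most $|B|$ times its block diagonal, so $E\preceq I\otimes D$. Hence

$$G':=\bar G+I\otimes D\succeq\bar G+E\succeq G\succeq0.$$

This matrix is invariant, since $b+c=0$ exactly when $b=c$. Finally, $\|I\otimes D\|\le|B|^2\|E\|\le|B|^3\tau$. $\square$

The next lemma is the only place where the absence of a solution enters the proof of Theorem 1.

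**Lemma 9.** *Suppose the instance has no solution. Let $V_c$, for $c\in\Gamma$ of weight at most two, be matrices such that $V_c^TV_{c'}$ depends only on $c+c'$. Assume that*

$$\|V_{e_i}V_{e_i}^T-V_0V_0^T\|\le\eta\quad\text{for all }i,$$

*and that $H=V_0+V_{e_{i_1}}+V_{e_{i_2}}+V_{e_{i_3}}$ satisfies $\|H^TH\|\le\kappa$ for every triple. Then*

$$\|V_0^TV_0\|\le n^4\eta+n^3\kappa.$$

*Proof.* Fix $i$. The assignment $V_cy\mapsto V_{c+e_i}y$, for $c\in\{0,e_1,\dots,e_n\}+\{0,e_i\}$, preserves inner products. It therefore defines an orthogonal involution on the span of these vectors. Extend it by the identity to a symmetric orthogonal matrix $S_i$. Then $S_iV_0=V_{e_i}$ and $S_iS_lV_0=V_{e_i+e_l}$.

Put $M=V_0V_0^T$, so that $\|M\|=\|V_0^TV_0\|$. Writing $[\cdot,\cdot]$ for the commutator, we have $[S_i,S_l]M=0$ and $\|[S_i,M]\|\le\eta$. For every triple,

$$\|M(I+S_{i_1}+S_{i_2}+S_{i_3})\|^2=V_0^TV_0\bullet H^TH\le\kappa\|M\|. \tag{9}$$

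If $U$ is a product of $r<n$ of the $S_l$, then $\|[U,M]\|\le r\eta$. Therefore

$$\|[S_i,S_l]UM\|=\|[S_i,S_l][U,M]\|\le2r\eta.$$

Moving $S_i$ past the factors of $U$ one at a time, and then past $M$, gives

$$\|[S_i,UM]\|\le(r(r-1)+1)\eta\le n^2\eta. \tag{10}$$

For signs $x_1,\dots,x_i$, define

$$M_{x_1\dots x_i}=\frac{I+x_iS_i}2\cdots\frac{I+x_1S_1}2\,M.$$

The matrices $(I\pm S_l)/2$ are complementary orthogonal projections. Summing over $x_n,x_{n-1},\dots$ in turn, we obtain $\sum_{x\in\{\pm1\}^n}\|M_xF\|^2=\|MF\|^2$ for every matrix $F$. The same summation, together with $x_i(I+x_iS_i)=(I+x_iS_i)S_i$, gives

$$\sum_x\|M_xS_i-x_iM_x\|^2=\sum_{x_1,\dots,x_{i-1}}\|[S_i,M_{x_1\dots x_{i-1}}]\|^2.$$

By Parseval's identity, the right side is the mean of $\|[S_i,UM]\|^2$ over the $2^{i-1}$ subproducts $U$ of $S_{i-1}\cdots S_1$. By (10) it is at most $n^4\eta^2$.

With (9), the triangle inequality shows for every triple that

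$$\Bigl(\sum_x(1+x_{i_1}+x_{i_2}+x_{i_3})^2\|M_x\|^2\Bigr)^{1/2}\le3n^2\eta+\sqrt{\kappa\|M\|}.$$

Every $x$ violates some triple, and for that triple the squared factor is at least 4. Squaring and summing over at most $n^3/6$ triples gives $\|M\|^2\le n^7\eta^2+n^3\kappa\|M\|$, which implies the claim. $\square$

### 4.3. Proof of Theorem 1

Let $X$ be the Gram matrix of vectors $u_\alpha$, and put $\nu=\sqrt{g(X)}$ and $\mu_j=\mu_j(X)$. We show that for every $j<d$,

$$\mu_{j+1}\le n^{6-s}\mu_j+\Lambda\nu. \tag{11}$$

*Step 1: making level $j$ invariant.* Let $G_{b,c}=(\langle u_{p,b},u_{q,c}\rangle)_{p,q\in\mathcal P_j}$. Suppose $b+c=b'+c'$, and put

$$y_p^\pm=\tfrac12(u_{p,b}\pm u_{p,b'}),\qquad\tilde y_q^\pm=\tfrac12(u_{q,c}\pm u_{q,c'}).$$

The $(p,q)$ entry of $G_{b,c}-G_{b',c'}$ is $2\langle y_p^+,\tilde y_q^-\rangle+2\langle y_p^-,\tilde y_q^+\rangle$.

In the matrix $(\langle y_p^+,\tilde y_q^-\rangle)_{p,q}$, replace $y_p^+$ by $u_{p,b,b',+}$ and then $\tilde y_q^-$ by $u_{q,c,c',-}$. By (4), each replacement changes the matrix by at most $\|CX\|\le\nu$. The result consists of entries of $X$ in $\Omega_0$, so its norm is at most $\nu$. The other term is handled in the same way. Hence $\|G_{b,c}-G_{b',c'}\|\le12\nu$.

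Lemma 8 now provides vectors $u'_{p,b}$, for $p\in\mathcal P_j$ and $b\in B$, whose Gram matrix $G'$ is invariant and satisfies $\|G'-G\|\le\Lambda\nu$.

*Step 2: applying the certificate.* Define the matrices

$$m_{v,b}=\sum_{p\in\mathcal P_{j,v}}u'_{p,b}\,{u'_{p,b}}^{T}.$$

Their inner products are

$$m_{v,b}\bullet m_{v',c}=\sum_{p\in\mathcal P_{j,v}}\ \sum_{q\in\mathcal P_{j,v'}}\langle u'_{p,b},u'_{q,c}\rangle^2,$$

and depend only on $v$, $v'$ and $b+c$. In particular $\|m_{v,b}\|=\|m_{v,0}\|$, and $(\sum_v\|m_{v,0}\|^2)^{1/2}\le\mu_j+\Lambda\nu$.

For a row vector $\varphi=(\varphi_v)_{v\in W}$ of functions supported in $B$, with Fourier coefficients $\hat\varphi_v(b)$, put

$$m[\varphi]=\sum_{v,b}\hat\varphi_v(b)\,m_{v,b}.$$

Since the inner products depend on $b,c$ only through $b+c$, the number $\|m[\varphi]\|^2$ is a linear function of $\varphi^T\varphi$. Apply this linear function to (8), noting that $\pi_iT$, $U_i$ and $\pi_iI$ are supported in $B$. The rows of $U_i$ contribute nonnegative terms. With $T_v$ denoting row $v$ of $T$, we get

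$$\sum_v\|m[\pi_iT_v]\|^2\le\rho_0^2\sum_v\bigl\|\tfrac12(m_{v,0}-m_{v,e_i})\bigr\|^2\le\rho_0^2(\mu_j+\Lambda\nu)^2. \tag{12}$$

*Step 3: passing to level $j+1$.* Fix $v\in W$. Each $p'\in\mathcal P_{j+1,v}$ extends a walk $p$ by a round with some label $b$. For $c$ of weight at most two, let $V_c$ be the matrix whose column $p'$ is $R^{-1/2}u'_{p,b+c}$.

By invariance, $V_c^TV_{c'}$ depends only on $c+c'$. Grouping the columns by their last round gives $V_cV_c^T=m[\chi_cT_v]$, so

$$V_0V_0^T-V_{e_i}V_{e_i}^T=2m[\pi_iT_v].$$

Define $\tilde V_c$ in the same way from the original vectors $u_{p,b+c}$. Let $H$ and $\tilde H$ be the corresponding sums for a triple, as in Lemma 9. Each pair $(p,b)$ occurs in at most $R$ columns, and each column carries the factor $R^{-1/2}$. Therefore

$$\|V_c^TV_{c'}-\tilde V_c^T\tilde V_{c'}\|\le\|G'-G\|.$$

By the same count, using (5) once for the rows and once for the columns gives $\|X_{j+1,v}-\tilde V_0^T\tilde V_0\|\le2\nu$, and (6) gives $\|\tilde H^T\tilde H\|\le4\nu$. Thus

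$$\|X_{j+1,v}-V_0^TV_0\|\le\Lambda\nu,\qquad\|H^TH\|\le\Lambda\nu.$$

Lemma 9 now yields

$$\|X_{j+1,v}\|\le2n^4\Bigl(\sum_{i=1}^n\|m[\pi_iT_v]\|^2\Bigr)^{1/2}+\Lambda\nu.$$

Take the Euclidean norm over $v$ and use (12). This gives

$$\mu_{j+1}\le2n^{9/2}\cdot4^sn^{1-s}(\mu_j+\Lambda\nu)+\Lambda\nu,$$

which implies (11) for large $n$.

*Step 4: iterating.* We have $n^{6-s}\le1/2$. By (3) and $s\ge4/\varepsilon$, also

$$n^{6-s}\le R^{-(s-6)/(2s+1)}\le R^{-1/2+\varepsilon}.$$

Iterating (11) therefore gives

$$\mu_j\le R^{-j/2+\varepsilon j}\mu_0+2\Lambda\nu\le Q^\varepsilon\bigl(R^{-j/2}\mu_0+\nu\bigr).\qquad\square$$

## 5. Discussion

Laue's analysis gives the nonlinear update no credit. Unless P = NP, this costs only a constant factor in the worst case, for every polynomial-time update and even when a rank-one optimum is promised. Under (2), the stated bound $16/(k+2)$ can be lowered to any value above $1/(k+1)$ by using the routine of Theorem 3 as the update, and to no value below it.

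Our instances come with no promise of uniqueness or strong convexity, so the results leave room for faster convergence under such assumptions. For least squares we determine the exponent of $k$ but lose a factor $N^\delta$; we do not know whether the exact threshold of Theorem 2 is NP-hard for quadratic functions satisfying (2). The completion instances of Theorem 5 observe the diagonal and have large entries. Extending the bound to rectangular completion with bounded ratings, as in Laue's experiments, would require a further argument.
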